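# The Exact Membership Inference Curve of Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) asks that the output distribution of a mechanism barely change when a random record is added to the data. Since that record is averaged out, the definition appears to say nothing about an attacker who knows it. We determine what it does say. The answer depends on the length $B$ of the output, measured in nats. Under pure $\varepsilon$-BDP, as $\varepsilon\to0$, the largest possible membership inference advantage is $\sin(\sqrt{\varepsilon/2}\,\log B)+o(1)$ until the angle reaches $\pi/2$. Protection thus extends to outputs exponentially long in $1/\sqrt\varepsilon$, and no further. We find the entire limiting ROC curve, for both pure and approximate BDP. We also obtain a conversion from weak to strong BDP and an adaptive composition theorem, both optimal up to constant factors.

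## 1 Introduction

Differential privacy (DP) compares a mechanism on a dataset $D$ with the same mechanism on $D+x$, for every record $x$ (Dwork et al., 2006). Triastcyn and Faltings (2020) proposed to keep $D$ arbitrary but draw $x$ from the data distribution $\mu$. They gave two definitions. *Strong* BDP bounds the tail of the privacy loss. *Weak* BDP, or simply BDP, bounds the probabilities of sets of outputs. They showed that the first implies the second, and adopted the second as their guarantee because it survives post-processing.

We ask about the converse. Does weak BDP alone protect the added person from an attacker who holds that person's record?

At first sight it should not. The definition constrains the marginal law of the output, whereas membership inference exploits its joint law with $x$. However, the constraint holds at every dataset, and a mechanism cannot tell which record arrived last. We show that these two facts force a joint guarantee, and we compute it.

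Our contributions are as follows:

- we prove that $(\varepsilon,\delta)$-BDP with outputs of length $B$ implies $(1,O(\Phi))$-strong BDP, where $\Phi=\varepsilon\log^2B+\varepsilon B/\log(1/\delta)$ (Section 4.2);
- we find the exact limiting trade-off between false and true positives that BDP allows (Section 4.3);
- we show that $K$ adaptively chosen mechanisms are together $(1,O(K\Phi))$-strong BDP, and that this is optimal for every $K$ (Section 4.4).

## 2 Related Work

The ROC curve permitted by DP is known exactly and does not depend on the output space (Wasserman and Zhou, 2010; Kairouz et al., 2015). We know of no counterpart for weak BDP, and of no earlier converse to the implication above.

Random DP (Hall et al., 2013) compares two fixed datasets first and averages afterwards, as strong BDP does. Weak BDP averages first. Blanc et al. (2025) show that privacy measures satisfying four axioms are equivalent to DP up to polynomial factors in sample size. One axiom is composition, which weak BDP lacks (Section 3).

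Short outputs are known to reveal little about a random sample (Dwork et al., 2015; Bassily et al., 2018). Combined with group privacy, this gives a natural baseline. Hiding $x$ among $t$ random records bounds the advantage under pure BDP by $O(\varepsilon t+\sqrt{B/t})$, hence by $O((\varepsilon B)^{1/3})$. The baseline is vacuous beyond $B\approx1/\varepsilon$, while the true threshold is $\exp((\pi+o(1))/\sqrt{2\varepsilon})$.

For $\varepsilon=\delta=0$, output probabilities are bounded harmonic functions of a random walk on datasets, and the converse follows from the zero–one law of Hewitt and Savage (1955). Our upper bound is a quantitative version, in the spirit of entropy methods for harmonic functions (Benjamini et al., 2015).

The closest mathematical precedent is due to Khanin et al. (2005). They showed that action minimisers in a bounded potential can reach speed of order $\log T$ in time $T$, and no more. Our comparison of averages over geometric scales and our logarithmic extremal curve parallel theirs. The random codebook in our construction is a soft-covering argument (Cuff, 2016).

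## 3 Motivation

Consider padding with dummy records, a standard way to hide counts. Let $m=\lceil\log(1/\delta)/\varepsilon\rceil$ and draw $j\in\{0,\dots,2m\}$ with probability proportional to $e^{-\varepsilon|j-m|}$. The *padding mechanism* adds $j$ fresh samples from $\mu$ to the dataset and publishes the resulting multiset.

Adding $x\sim\mu$ has the same effect as replacing $j$ by $j+1$. Neighbouring values of $j$ have probabilities within a factor $e^\varepsilon$, and each endpoint has probability at most $\delta$. So the mechanism is $(\varepsilon,\delta)$-BDP.

Yet it publishes every record. Moreover, for nonatomic $\mu$, the intersection of two independent runs is almost surely the dataset. Basic composition (Triastcyn and Faltings, 2020, Proposition 3) therefore fails for the weak definition.

This example uses a long output and a positive $\delta$. The next section measures how much of each is needed.

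## 4 Membership Inference under BDP

All proofs are in the appendix.

### 4.1 Definitions

Datasets are finite multisets and logarithms are natural. Both definitions below are due to Triastcyn and Faltings (2020).

**Definition 1 (Strong BDP).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-strong BDP if, for every $D$ and both orderings $(D_1,D_2)$ of $D$ and $D+x$,
$$\Pr\Big[\log\frac{p(w|D_1)}{p(w|D_2)}\ge\varepsilon\Big]\le\delta .$$
The probability is over $x\sim\mu$ and $w\sim\mathcal A(D_1)$. The logarithm is called the *privacy loss*.

**Definition 2 (BDP).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-BDP if, for every $D$, both orderings and every set $S$,
$$\Pr[\mathcal A(D_1)\in S]\le e^\varepsilon\Pr[\mathcal A(D_2)\in S]+\delta .$$

The probabilities in Definition 2 include the draw of $x\sim\mu$, as in the original proof that Definition 1 implies it. Requiring the inequality for each fixed $x$ would give ordinary DP.

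An *attack* is a possibly randomised test $\varphi(w,x)$, which may depend on $D$. Its true positive rate (TPR) is its acceptance probability when $x\sim\mu$ and $w\sim\mathcal A(D+x)$. Its false positive rate (FPR) is the same probability when $w\sim\mathcal A(D)$. Its *advantage* is their difference.

A mechanism has *length* $B$ if it has at most $e^B$ possible outputs. In all theorems, $B\ge2$, $0<\varepsilon\le1/2$ and $0\le\delta\le\varepsilon^6$. We write
$$\ell=\log(1/\delta)\in(4,\infty],\qquad \Phi=\varepsilon\big(\log^2B+B/\ell\big).$$
The Hellinger distance is defined by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\mathrm{kl}$ is the binary relative entropy. The letter $C$ denotes absolute constants.

### 4.2 From Weak to Strong BDP

**Theorem 1 (Converse).** *Let $\mu$ be arbitrary and let $\mathcal A$ be $(\varepsilon,\delta)$-BDP of length $B$. For every $D$,*
$$\mathbb E_{x\sim\mu}\,h^2\big(\mathcal A(D+x),\mathcal A(D)\big)\le C\Phi .$$
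*Hence every attack has advantage at most $C\sqrt\Phi$, and $\mathcal A$ is $(\eta,C\Phi/\eta^2)$-strong BDP for all $0<\eta\le1$.*

To see why, draw an output from $\mathcal A(D)$ and then invent records one by one, each from its posterior given that output and the earlier records. The first invented record looks like a member. Over a long sequence, the average record must look like a non-member, because the output carries only $B$ nats.

BDP keeps the first $t$ invented records within relative entropy about $\varepsilon t$ of an exchangeable law. As a result, their average law moves only $O(\sqrt\varepsilon)$ each time $t$ doubles. About $\log B$ doublings matter. A positive $\delta$ ends the argument at $t\approx\ell/\varepsilon$, which produces the second term of $\Phi$.

### 4.3 The Exact Curve

Let $\mathrm{Pow}(\alpha)$ be the supremum of the TPR over all $(\varepsilon,\delta)$-BDP mechanisms of length $B$, all datasets, and all attacks with FPR at most $\alpha$. Put
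$$u(\alpha,\kappa)=\max\{u\in[\alpha,1]:\mathrm{kl}(u\|\alpha)\le\kappa\}.$$

**Theorem 2 (Exact Curve).** *Let $\mu$ be nonatomic. Suppose that $\varepsilon\to0$, that $\ell/\log(1/\varepsilon)\to\infty$, and that*
$$\sqrt{\varepsilon/2}\,\log B\to\tau\in[0,\infty),\qquad \varepsilon B/\ell\to\kappa\in[0,\infty).$$
*Then, for every $\alpha\in(0,1)$,*
$$\mathrm{Pow}(\alpha)\to\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt{u(\alpha,\kappa)}+\tau\Big\}\Big).$$
*The upper bound holds for every $\mu$. For any $n=B^{o(1)}$, one mechanism and one attack approach the limit on all datasets of at most $n$ records simultaneously.*

The last statement shows that the lower bound also applies when $D\sim\mu^n$. In the pure case $u(\alpha,0)=\alpha$, and we obtain the following.

**Corollary 1 (Sine Law).** *In Theorem 2, let $\delta=0$. The supremum of the advantage tends to $\sin(\min\{\tau,\pi/2\})$.*

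The extremal mechanism outputs the name of a set of $\mu$-measure about $\alpha$ that covers an unusually large share of the dataset. With a bounded output, this bias cannot persist on very large datasets. The difficulty is to remove it gradually without violating Definition 2 at any dataset. We do so by solving an optimal stopping problem.

### 4.4 Composition

In an adaptive composition, each mechanism is chosen from the previous outputs and uses fresh randomness.

**Theorem 3 (Optimal Composition).** *Let $\mu$ be nonatomic. Let $\delta^*$ be the least number such that every adaptive composition of $K$ mechanisms, each $(\varepsilon,\delta)$-BDP of length $B$, is $(1,\delta^*)$-strong BDP. Then*
$$\delta^*=\Theta(\min\{1,K\Phi\}),$$
*with absolute constants. The upper bound holds for every $\mu$.*

Taking $K=1$ shows that the Hellinger bound in Theorem 1 is optimal up to a constant whenever $\Phi\le1$.

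### 4.5 Discussion

#### 4.5.1 Relation to DP

Pure DP limits the advantage to $O(\varepsilon)$ and keeps it small through order $1/\varepsilon^2$ releases. For pure BDP the corresponding number of releases is of order $1/(\varepsilon\log^2B)$. The parameter $\delta$ also plays a different role. Even $\delta=e^{-1/\varepsilon}$ lowers the safe output length from $\exp(\Theta(1/\sqrt\varepsilon))$ to $\Theta(1/\varepsilon^2)$.

#### 4.5.2 Long Outputs

BDP is closed under post-processing, so $B$ may measure the attack instead of the model. Suppose the attacker turns an output of any size into one of $e^B$ tests before seeing $x$. The bounds on the advantage and the TPR then hold unchanged.

#### 4.5.3 Relation to the Bayesian Accountant

The accountant of Triastcyn and Faltings targets Definition 1. Our results measure what is lost when only Definition 2 is reported. Our extremal mechanisms use knowledge of $\mu$, and we do not claim that noisy gradient descent leaks as much as they do.

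## 5 Evaluation

Table 1 evaluates the limiting formulas for pure BDP. Accuracy refers to a flat prior on membership.

*Table 1. Best attacks under pure BDP as $\varepsilon\to0$.*

| $\tau$ | 0.1 | 0.25 | 0.5 | 1 | $\pi/2$ |
|---|---|---|---|---|---|
| TPR at FPR $0.01$ | 0.040 | 0.118 | 0.319 | 0.794 | 1 |
| Best accuracy | 0.550 | 0.624 | 0.740 | 0.921 | 1 |

For a non-asymptotic example, take $\varepsilon=0.95$ and $\delta=10^{-10}$, the MNIST parameters of Triastcyn and Faltings. The DP formula $1/(1+e^{-\varepsilon})$ gives accuracy $0.721$. Mechanism (c) of Appendix A.4 satisfies Definition 2 with these parameters, outputs 245 bits, and admits an attack with accuracy above $0.937$.

## 6 Conclusion

Weak BDP does protect against membership inference, to a degree set by the output length. We found the exact limiting curve, the optimal conversion to strong BDP, and the optimal composition rate. The exact curve at fixed $\varepsilon$ remains open.

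# Appendix

## A Proofs

We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}\le\chi^2$. We also use the Donsker–Varadhan inequality $\mathrm{KL}(Q\|R)\ge\mathbb E_Q\log g-\log\mathbb E_Rg$.

### A.1 Proof of Theorem 1

Fix $\mathcal A$, $D$ and an integer $1\le T\le\log(\varepsilon^3/\delta)/\varepsilon$. For a dataset $E$, write $f_w(E)=\Pr[\mathcal A(E)=w]$ and $Pf_w(E)=\mathbb E_xf_w(E+x)$. Definition 2 says that, at every dataset,
$$\sum_w(f_w-e^\varepsilon Pf_w)^+\le\delta,\qquad\sum_w(Pf_w-e^\varepsilon f_w)^+\le\delta.\tag{1}$$

Let $D_t=D+X_1+\dots+X_t$. Let $R_t$ be the law of $(W,X_1,\dots,X_t)$ when the $X_i$ are independent samples from $\mu$ and $W\sim\mathcal A(D_t)$. Its density with respect to counting measure times $\mu^t$ is $f_w(D_t)$, so it is invariant under permutations of the $X_i$. The quantity to be bounded is $h^2(R_1,R_0\otimes\mu)$.

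**Lemma 1.** *There is a law $Q$ of $(W,X_1,\dots,X_T)$ whose marginals $Q_t$ on $(W,X_1,\dots,X_t)$ satisfy, for $0\le t\le T$,*
$$Q_t\le\frac{e^{\varepsilon t}}{1-\varepsilon^2}R_t,\qquad h(Q_t,R_t)\le\varepsilon(t+2).$$
*For $t\ge1$, the divergence $I_t=\mathrm{KL}(Q_t\|R_t)$ is at most $\min\{\varepsilon t+2\varepsilon^2,\ 81\varepsilon^2t^2\}$.*

*Proof.* Draw $W\sim\mathcal A(D)$. For $t=0,\dots,T-1$, first raise a flag with probability
$$1-\min\{1,e^\varepsilon Pf_W(D_t)/f_W(D_t)\}.$$
Then draw $X_{t+1}$ with $\mu$-density $f_W(D_t+x)/Pf_W(D_t)$. Here $0/0=1$. Let $Q^\circ$ be the resulting law, and let $Q$ be its conditional law given that no flag is raised.

By induction, the part of $Q^\circ_t$ with no flag so far has density at most $e^{\varepsilon t}f_w(D_t)$. Indeed, surviving the next flag leaves density at most $e^{\varepsilon(t+1)}Pf_w(D_t)$, and the next draw turns this into $e^{\varepsilon(t+1)}f_w(D_{t+1})$.

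By (1), the first flag occurs at step $t$ with probability at most $e^{\varepsilon t}\delta$. The total is at most $\delta e^{\varepsilon T}/\varepsilon\le\varepsilon^2$. This proves the first bound, and gives $h(Q_t,Q^\circ_t)\le\sqrt2\,\varepsilon$.

For $p\ge q$ we have $(\sqrt p-\sqrt q)^2\le p\varepsilon^2/4+(p-e^\varepsilon q)^+$. Hence (1) gives $h^2(f,Pf)\le\varepsilon^2/2+2\delta\le\varepsilon^2$ at every dataset. The laws $Q^\circ_{t+1}$ and $R_{t+1}$ arise by applying the same kernel to $Q^\circ_t$ and to the law with density $Pf_w(D_t)$. Thus $h(Q^\circ_{t+1},R_{t+1})\le h(Q^\circ_t,R_t)+\varepsilon$, which proves the second bound.

The first bound gives $I_t\le\varepsilon t+2\varepsilon^2\le2\varepsilon t$, which is at most $81\varepsilon^2t^2$ when $\varepsilon t>1$. When $\varepsilon t\le1$ we have $Q_t\le4R_t$, so $I_t\le\chi^2\le9h^2\le81\varepsilon^2t^2$. ∎

Let $\nu_t$ be the average over $i\le t$ of the laws of $(W,X_i)$ under $Q$.

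**Lemma 2.** *If $1\le t<t'\le\min\{2t,T\}$, then $h^2(\nu_t,\nu_{t'})\le8I_{t'}/t'\le16\varepsilon$. Moreover, $h(\nu_1,\nu_t)\le C\sqrt\varepsilon\log(2+\varepsilon t)$ for all $t\le T$.*

*Proof.* Put $m=t'-t$ and $a=\nu_t$. Let $b$ be the average law of $(W,X_i)$ over $t<i\le t'$. Define
$$\psi=\frac{d(a-b)}{d(a+b)}\in[-1,1],\qquad\Delta=\int\psi\,d(a-b)=\int\psi^2\,d(a+b).$$
For distinct $i_1,\dots,i_m\le t$, let $v_j=\frac14\big(\psi(W,X_{i_j})-\psi(W,X_{t+j})\big)$.

Swapping $X_{i_j}$ with $X_{t+j}$ preserves $R_{t'}$ and changes the sign of $v_j$ alone. Therefore $\mathbb E_{R_{t'}}\prod_j(1+v_j)=1$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, Donsker–Varadhan gives $I_{t'}\ge\sum_j\mathbb E_Q(v_j-v_j^2)$. Averaging over the choice of indices yields
$$I_{t'}\ge m(\Delta/4-\Delta/8)=m\Delta/8 .$$

Now $\nu_{t'}$ is a mixture of $a$ and $(a+b)/2$, with weight $2m/t'$ on the latter. Also $\chi^2(a\|(a+b)/2)=\Delta/2$. By convexity, $h^2(\nu_t,\nu_{t'})\le m\Delta/t'\le8I_{t'}/t'$.

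For the last claim, chain along $1,2,4,\dots,t$. By Lemma 1, the step ending at $t'$ costs at most $C\min\{\varepsilon\sqrt{t'},\sqrt\varepsilon\}$. The steps with $t'\le1/\varepsilon$ sum to $O(\sqrt\varepsilon)$, and there are $O(\log(2+\varepsilon t))$ others. ∎

**Lemma 3.** $\mathrm{KL}(\nu_T\|Q_0\otimes\mu)\le2\varepsilon+B/T$.

*Proof.* Since $f_w\le1$, the density of $Q$ is at most $e^{2\varepsilon T}$. The entropy of $Q_0$ is at most $B$, so $\mathrm{KL}(Q\|Q_0\otimes\mu^T)\le2\varepsilon T+B$. Conditionally on $W$, relative entropy to a product measure is at least the sum of the coordinatewise relative entropies. Convexity finishes the proof. ∎

Take $T=\lfloor\min\{B,\ell/2\}/\varepsilon\rfloor$, which is admissible because $\delta\le\varepsilon^6$. Then $\varepsilon T\le B$ and $B/T\le2\varepsilon+4\varepsilon B/\ell$. Apply the triangle inequality along
$$R_1,\quad\nu_1=Q_1,\quad\nu_T,\quad Q_0\otimes\mu,\quad R_0\otimes\mu .$$
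The three lemmas give
$$h(R_1,R_0\otimes\mu)\le3\varepsilon+C\sqrt\varepsilon\log(2+B)+\sqrt{4\varepsilon+4\varepsilon B/\ell}+2\varepsilon\le C\sqrt\Phi .$$

The advantage is at most this distance. Finally, $p\ge e^\eta q$ implies $p\le(\sqrt p-\sqrt q)^2/(1-e^{-\eta/2})^2$. Summing over such outputs and averaging over $x$ gives strong BDP for both orderings. ∎

### A.2 Proof of Theorem 2: Upper Bound

The exact constant requires a sharper form of Lemma 2 for bits.

**Lemma 4.** *Let $Q'$ and $R'$ be laws on $\{0,1\}^t$, with $R'$ exchangeable. Partition the coordinates into $r$ blocks of sizes $n_b$. Let $v_b$ be the average $Q'$-mean in block $b$, and let $y$ be the overall average. Then*
$$\sum_bn_b\,\mathrm{kl}(v_b\|y)\le\mathrm{KL}(Q'\|R')+r\log(t+1).$$

*Proof.* We may assume $0<y<1$. Let $g_b$ be the likelihood ratio of Bernoulli$(v_b)$ to Bernoulli$(y)$. Then $\sum_b(n_b/t)g_b\equiv1$.

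Fix a string $Y$ and give the coordinates independent labels $b(i)$ with probabilities $n_b/t$. The product $\prod_ig_{b(i)}(Y_i)$ has mean $1$. The vector $(n_b)$ is a most likely value of the label counts, so it has probability at least $(t+1)^{-r}$. Conditionally on these counts, the mean of the product is therefore at most $(t+1)^r$.

By exchangeability, the same bound holds for the $R'$-expectation of the product with the given partition. Apply Donsker–Varadhan. ∎

Write $\theta(y)=\arcsin\sqrt y$. Take $T=\lfloor\min\{B,\log(\varepsilon^3/\delta)\}/\varepsilon\rfloor$, so that $B/T\to\kappa$ and $\sqrt{\varepsilon/2}\,\log T\le\tau+o(1)$.

Fix an attack with FPR at most $\alpha$. Let $Y_i$ be its decision on $(W,X_i)$, using independent coins, and let $y_t=\frac1t\sum_{i\le t}\mathbb E_QY_i$. Under $R_t$ the decisions are exchangeable.

By Lemma 1, $y_1=\mathrm{TPR}+o(1)$, and the attack accepts with probability at most $\alpha+o(1)$ under $Q_0\otimes\mu$. Lemma 3 and data processing then give $y_T\le u(\alpha,\kappa)+o(1)$. It remains to show that
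$$\theta(y_1)-\theta(y_T)\le\tau+o(1).\tag{2}$$

Let $t_0=\lceil\varepsilon^{-2}\rceil$. By Lemma 2, $y_t=y_1+o(1)$ for $t\le\min\{t_0,T\}$, so we may assume $T>t_0$. Fix $0<\gamma\le1/2$ and put $\omega=1-e^{-\gamma}$. Let $t_j=\lceil t_0e^{\gamma j}\rceil$, and let $J$ be the last index with $t_J\le T$. Write $m_j=y_{t_j}$. By Lemma 2, both $m_j-m_{j-1}$ and $y_T-m_J$ are $O(\sqrt\varepsilon)$.

Let $V_j$ be the left side of Lemma 4 for the blocks $[1,t_0],(t_0,t_1],\dots,(t_{j-1},t_j]$. Then $V_0=0$. Since $j\le\gamma^{-1}\log t_j$ and $t_j\ge\varepsilon^{-2}$, we have, uniformly in $j$,
$$V_j\le\varepsilon t_j+2\varepsilon^2+(j+1)\log(t_j+1)=(1+o(1))\,\varepsilon t_j .$$
Summation by parts gives
$$\sum_{j=1}^J\frac{V_j-V_{j-1}}{t_j}\le(1+o(1))\,\varepsilon(1+J\omega).\tag{3}$$

The increments are nonnegative, because
$$V_j-V_{j-1}=t_{j-1}\mathrm{kl}(m_{j-1}\|m_j)+(t_j-t_{j-1})\,\mathrm{kl}(v_j\|m_j).$$
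Here $v_j-m_j=(m_j-m_{j-1})\,t_{j-1}/(t_j-t_{j-1})$.

Fix a small $\xi>0$, and call $j$ *interior* if $m_j\in[\xi/2,1-\xi/2]$. For interior $j$, Taylor expansion gives
$$\frac{V_j-V_{j-1}}{t_j}=(1+o(1))\frac{1-\omega}{\omega}\,\frac{(m_j-m_{j-1})^2}{2m_j(1-m_j)}=(2+o(1))\frac{1-\omega}{\omega}\big(\theta(m_j)-\theta(m_{j-1})\big)^2 .$$
By (3), Cauchy–Schwarz and $J\omega\le\log T$,
$$\sum_{j\text{ interior}}|\theta(m_j)-\theta(m_{j-1})|\le(1+o(1))\,e^{\gamma/2}\sqrt{\varepsilon/2}\,(1+J\omega)\le e^{\gamma/2}\tau+o(1).$$

Clip every $m_j$ to $[\xi,1-\xi]$. For small $\varepsilon$, only interior steps change the clipped value. Clipping changes $\theta$ by at most $\theta(\xi)$, so the left side of (2) is at most $e^{\gamma/2}\tau+2\theta(\xi)+o(1)$. Letting $\gamma,\xi\to0$ proves (2). ∎

### A.3 Proof of Theorem 2: Lower Bound

If $\tau=\kappa=0$, random guessing suffices. Otherwise fix $\alpha\le a\le q<1$ such that:

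- $\mathrm{kl}(a\|\alpha)<\kappa$, or $a=\alpha$ if $\kappa=0$;
- $\theta(q)-\theta(a)<\tau$, or $q=a$ if $\tau=0$.

The supremum of such $q$ is the claimed limit. For each small fixed $\beta>0$, we achieve TPR $q-O(\beta)-o(1)$ on all datasets of at most $n$ records. Implicit constants below may depend on the fixed parameters, except in $O(\beta)$.

**Step 1: parameters.** Put $\varepsilon'=(1-\beta)\varepsilon$ and $c=(1-\beta)\sqrt{\varepsilon/2}$. If $\kappa>0$, let $T=\lceil(1+\beta)\ell/\varepsilon'\rceil$. If $\kappa=0$, let $T=\lceil B\rceil$ and replace $\delta$ by $0$. In both cases
$$T=\Theta(B),\qquad\varepsilon T\to\infty,\qquad\log T=O(\varepsilon^{-1/2}),\qquad n+1=o(T).$$

Let $t_0=\lceil(n+1)\varepsilon^{-3}\rceil$ and define
$$\theta_i=\max\{\theta(a),\ \theta(q)-c\log^+(i/t_0)\},\qquad p_i=\sin^2\theta_i .$$
Let $t_1$ be the number of indices with $p_i\ne a$. It is zero if $q=a$. Otherwise $\tau>0$, so $t_0=B^{o(1)}$, and $t_1\le t_0e^{(\theta(q)-\theta(a))/c}$. Thus, for small $\beta$, there is a constant $\sigma\in(0,1/2)$ such that eventually
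$$t_1\le B^{1-\sigma},\qquad t_1=o(\varepsilon T),\qquad T\,\mathrm{kl}(a\|\alpha)\le(1-2\sigma)B .$$

Set $U=e^{(1-\sigma)B}$. Let $r_t=\sin^2(\frac1t\sum_{i\le t}\theta_i)$ for $1\le t<T$, and let $r_T=a$.

**Step 2: an optimal stopping problem.** Let $M=T^2$ and $s=\lfloor\alpha M\rfloor$. Draw $Y_1,\dots,Y_T$ without replacement from an urn with $s$ ones and $M-s$ zeros, and let $k_t=Y_1+\dots+Y_t$. The transition operator of this chain is
$$\mathcal PF(t,k)=\frac{s-k}{M-t}F(t+1,k+1)+\Big(1-\frac{s-k}{M-t}\Big)F(t+1,k).\tag{4}$$

Let $g(t,k)$ be the urn probability of any one string of length $t$ with $k$ ones. Since $M=T^2$, we have $g(t,k)=\Theta(\alpha^k(1-\alpha)^{t-k})$ uniformly for $t\le T$. The likelihood ratios $F_r(t,k)=r^k(1-r)^{t-k}/g(t,k)$ satisfy $\mathcal PF_r=F_r$. Define $G=\min\{U,H\}$, where
$$H=\beta+(1-2\beta)F_q+\frac\beta T\sum_{j=1}^TF_{r_j}\quad(t<T),\qquad H=\beta+\frac{\beta\delta}{2T}F_a\quad(t=T).$$
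Then $\mathcal PG\le G$. Define $F$ backwards in time by
$$F=G\quad(t=T),\qquad F=\min\{G,\ e^{\varepsilon'}\mathcal PF\}\quad(t<T).$$

We have $\beta\le F\le U$ and $\mathcal PF\le\mathcal PG\le G$. With $z_t=\mathbb EF(t,k_t)$, it follows that
$$\mathcal PF\le F\le e^{\varepsilon'}\mathcal PF,\qquad z_{t+1}\le z_t\le e^{\varepsilon'}z_{t+1},\qquad\beta\le z_t\le1.\tag{5}$$

**Step 3: $F$ retains almost all its mass at early times.** Let $\Pi$ be the law of independent bits $Y_i\sim\text{Bernoulli}(p_i)$. Let $\Lambda_t$ be the likelihood ratio of $\Pi$ to the urn law on the first $t$ bits. We claim that, with $\Pi$-probability $1-o(1)$,
$$e^{\varepsilon'(t-n-1)^+}G(t,k_t)\ge(1-2\beta)\Lambda_t\quad\text{for all }t\le T.\tag{6}$$

First consider the cap $U$. Up to $O(1)$, $\log\Lambda_t$ is a partial sum of independent bounded terms with means $\mathrm{kl}(p_i\|\alpha)$. These means total at most $(1-2\sigma)B+O(t_1)$. By Kolmogorov's maximal inequality, $\max_t\Lambda_t\le U$ with probability $1-o(1)$. It remains to check (6) with $H$ in place of $G$.

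*Case $t\le t_0$, $t<T$.* Here $\Lambda_t=F_q$, and the inequality is immediate.

*Case $t_0<t<T$.* The variable $\log(\Lambda_t/F_{r_t})$ is a sum of $t$ independent bounded terms, with total mean $\sum_{i\le t}\mathrm{kl}(p_i\|r_t)$. On compact subsets of $(0,\pi/2)$,
$$\mathrm{kl}(\sin^2x\,\|\sin^2x')=2(x-x')^2+O(|x-x'|^3).$$
For $i$ uniform on $\{1,\dots,t\}$, the variable $\log(t/i)$ converges in law to a standard exponential and is stochastically dominated by it. It therefore has variance $1+o(1)$ and bounded third moment. Since $\theta_i$ is a $c$-Lipschitz function of it, the total mean is at most
$$(2+o(1))c^2t=(1-\beta+o(1))\,\varepsilon't .$$

By Hoeffding's inequality, $\log(\Lambda_t/F_{r_t})\le(1-\beta/2)\varepsilon't$ except with probability $e^{-\Omega(\varepsilon^2t)}$. These probabilities sum to $o(1)$ over $t>\varepsilon^{-3}$. The inequality follows because $H\ge(\beta/T)F_{r_t}$ and $\varepsilon'(n+1)+\log(T/\beta)=o(\varepsilon t)$.

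*Case $t=T$.* Here $\log(\Lambda_T/F_a)=O(t_1)=o(\varepsilon T)$. If $\kappa=0$, then $F_a=O(1)$ and $H=\beta$, which suffices since $\varepsilon T\to\infty$. If $\kappa>0$, then $\varepsilon T=O(\ell)$ and $\log T=o(\ell)$, so
$$\log\Big(e^{\varepsilon'(T-n-1)}\frac{\beta\delta}{2T}\Big)\ge(\beta-o(1))\,\ell ,$$
which again suffices. This proves (6).

Now fix $m\le n+1$, and let $\rho\le T$ be the first time $t\ge m$ at which $F(t,k_t)=G(t,k_t)$. Under the urn law, $e^{\varepsilon'(t-m)}F(t,k_t)$ stopped at $\rho$ is a martingale for $t\ge m$. A change of measure and (6) give
$$z_m=\mathbb E_\Pi\big[e^{\varepsilon'(\rho-m)}G(\rho,k_\rho)/\Lambda_\rho\big]\ge1-2\beta-o(1).\tag{7}$$

**Step 4: the mechanism.** Partition the domain into $M$ cells of equal measure. Let $N=\lfloor e^B\rfloor$, and choose independent uniformly random sets $S_1,\dots,S_N$ of $s$ cells each. For a fixed set $O$ of $t\le T$ cells, the counts $k^w=|O\cap S_w|$ are independent copies of $k_t$.

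For $t<T$, let $F^0(t,k)$ be the second summand in (4). Since $F\le H$,
$$\mathbb EF^0(t,k_t)=\mathbb E\big[F(t+1,k_{t+1})\mathbf 1\{Y_{t+1}=0\}\big]\le1-q+2\beta .$$

Let $\zeta=\beta\varepsilon/2$ if $\kappa=0$, and $\zeta=\delta/4$ otherwise. In both cases $\zeta=e^{-o(B)}$, and eventually $\zeta\le\beta\varepsilon/2$. Both $F$ and $F^0$ take values in $[0,U]$ and have means at most $1$. By Bernstein's inequality,
$$\frac1N\sum_wF(t,k^w)\in[e^{-\zeta}z_t,\ e^{\zeta}z_t],\qquad\frac1N\sum_wF^0(t,k^w)\le1-q+3\beta,\tag{8}$$
except with probability $4\exp(-\Omega(\zeta^2N/U))\le\exp(-e^{\Omega(B)})$. There are at most $2^M=2^{O(B^2)}$ sets $O$. We can therefore fix $S_1,\dots,S_N$ so that (8) holds for all of them.

Given $D$, let $O$ be its set of occupied cells and $t=|O|$. If $t\le T$, output $w$ with probability proportional to $F(t,k^w)$. If $t>T$, output a uniformly random $w$. This mechanism has length $B$.

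**Step 5: privacy.** If $x$ falls in an occupied cell, or if $t>T$, the output law does not change. Otherwise, condition on $x$ falling in a free cell. That cell is uniform among the $M-t$ free cells, of which $s-k^w$ lie in $S_w$.

For $t<T$, by (4) and (8), the new probability of $w$ divided by the old one is within a factor $e^{2\zeta}$ of
$$\frac{\mathcal PF(t,k^w)}{F(t,k^w)}\cdot\frac{z_t}{z_{t+1}} .$$
By (5), the first factor lies in $[e^{-\varepsilon'},1]$ and the second in $[1,e^{\varepsilon'}]$. Since $\varepsilon'+2\zeta\le\varepsilon$, the ratio lies in $[e^{-\varepsilon},e^\varepsilon]$.

For $t=T$, the new law is uniform. If $\delta=0$, so is the old one. Otherwise $F\ge\beta$ and $z_T\le\beta(1+\delta/2)$, so every old probability is at least $e^{-\delta/4}/(N(1+\delta/2))\ge(1-\delta)/N$. The two laws are then within total variation $\delta$. Hence the mechanism is $(\varepsilon,\delta)$-BDP.

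**Step 6: the attack.** Accept when the cell of $x$ lies in $S_w$. The FPR is $s/M\le\alpha$. If $|D|\le n$, then by (7) and (8) the attack misses a member with probability at most
$$\frac nM+\frac{e^\zeta}{z_{t+1}}\cdot\frac1N\sum_wF^0(t,k^w)\le\frac{1-q+3\beta}{1-2\beta}+o(1).$$
Letting $\beta\to0$ and $q$ tend to its supremum sufficiently slowly completes the proof. ∎

**Proof of Corollary 1.** We have $\sin^2(\theta+\tau)-\sin^2\theta=\sin\tau\,\sin(2\theta+\tau)$. For $\tau<\pi/2$, the limit of $\mathrm{Pow}(\alpha)-\alpha$ is therefore largest at $\theta(\alpha)=\pi/4-\tau/2$, where it equals $\sin\tau$. For $\tau\ge\pi/2$, let $\alpha\to0$. Since $\mathrm{Pow}$ is monotone, convergence on a fine finite grid of values of $\alpha$ justifies exchanging the limit and the supremum. ∎

### A.4 Proof of Theorem 3

**Upper bound.** We use the chain rule for Hellinger distance (Jayram, 2009; Foster et al., 2024), and include a proof. Fix $x$, and let $p$ and $p'$ be the laws of the transcript on $D$ and $D+x$. Let $h_i$ be the Hellinger distance between the conditional laws of output $i$. Let $\lambda_i=\sqrt{p'/p}$, evaluated on the first $i$ outputs.

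Stop the transcript at the first $i$ with $\lambda_i>2$. Since $\mathbb E_p[\lambda_i\mid\text{past}]=\lambda_{i-1}(1-h_i^2/2)$, the stopped laws have squared distance at most $2\,\mathbb E_p\sum_ih_i^2$. On a prefix with $\lambda_i>2$, we have $p+p'\le5(\sqrt p-\sqrt{p'})^2$. Restoring the rest of the transcript thus costs at most a factor $5$, and
$$h^2(p,p')\le10\,\mathbb E_p\sum_ih_i^2 .$$

The law $p$ does not depend on $x$. Averaging over $x$ and applying Theorem 1 for each history gives $\mathbb E_xh^2(p,p')\le CK\Phi$. Strong BDP follows as in Appendix A.1.

**Lower bound.** Call a mechanism *leaky* if the privacy loss for $(D_1,D_2)=(\{x\},\emptyset)$ is at least $1$ with probability at least $0.4$. An attack at $D=\emptyset$ with FPR at most $1/8$ and TPR at least $3/4$ implies leakiness, because $3/4-e/8>0.4$. For every nonatomic distribution, each of the following is a leaky $(\varepsilon_0,\delta)$-BDP mechanism of length $B$.

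(a) Randomised response on whether $D$ is empty, with $\varepsilon_0=1$.

(b) For $B$ above an absolute constant, the pure mechanism of Theorem 2 with $\alpha=1/8$ and $\tau=\pi/2$. Here $\varepsilon_0=\pi^2/(2\log^2B)$.

(c) For $B\ge7\ell$, the following mechanism, with $\varepsilon_0=7\ell/B$. Fix $\lfloor e^B\rfloor$ independent events of probability $1/8$ in the data domain. Apply the padding mechanism with parameters $(\varepsilon_0,\delta)$, and output the index of an event containing the most records. The attack tests whether $x$ lies in that event, so its FPR is $1/8$. On input $\{x\}$ there are at most $2B/7+3$ records after padding. Since $B\ge28$, we have $\lfloor e^B\rfloor8^{-2B/7-3}\ge80$. Some event thus contains all the records with probability at least $1-e^{-80}$.

The best available choice has $\varepsilon_0\le\min\{1,\ C/(\log^2B+B/\ell)\}$.

Let $r=\min\{1,\varepsilon/(2\varepsilon_0)\}$. Take a region of measure $r$, discard all records outside it, and run the chosen mechanism for $\mu$ conditioned on the region. Adding $x$ has no effect with probability $1-r$. The result is $(\varepsilon,\delta)$-BDP, because
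$$1-r+re^{\varepsilon_0}\le e^{2r\varepsilon_0},\qquad1-r+re^{-\varepsilon_0}\ge e^{-r\varepsilon_0},$$
and the additive term does not increase in either direction.

Run such mechanisms independently on $\min\{K,\lfloor1/r\rfloor\}$ disjoint regions, and let any remaining mechanisms be constant. When $x$ falls in one of the regions, the privacy loss of the composition equals that of the corresponding mechanism. Therefore
$$\delta^*\ge0.4\,r\min\{K,\lfloor1/r\rfloor\}\ge0.2\min\{1,Kr\}=\Omega(\min\{1,K\Phi\}).\qquad∎$$
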